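# PARITY AND ATTRACTING SADDLES IN THE BALANCED LANDSCAPE OF MCR²

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximal Coding Rate Reduction (MCR²) is optimised by local methods on unit-norm features, so it matters where those methods can stop. Call the classes *balanced* if none holds more than a $1/d$ fraction of the samples, where $d$ is the feature dimension. Global maximisers are then known to have rank-one classes. For balanced classes, we determine exactly when the first- and second-order conditions imply global optimality. They fail to do so if and only if the class sizes satisfy an arithmetic condition and the coding precision $\epsilon$ satisfies an explicit inequality. They never fail when all class sizes are odd. For 1000 equal classes with $d=512$ and $\epsilon^2\le0.43$, they fail exactly when the class size is even. Under strict balance every local maximiser is global, but this can be false when the balance condition holds with equality. In that case we also construct, for every $d\ge24$ and $\epsilon^2\le1/2$, an instance where small-step gradient ascent from a uniformly random start converges to a saddle point with positive probability. If balanced classes are normalised class by class instead of sample by sample, every second-order critical point is global.

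## 1 INTRODUCTION

A training objective shapes a learned representation only through the points that an optimiser can reach. A common way to control these points is to show that every unwanted critical point is a strict saddle, which randomly initialised gradient methods avoid almost surely (Lee et al., 2019).

MCR² rewards a large coding rate for all features together and a small rate within each class (Yu et al., 2020). Its gradient steps also serve as network layers (Chan et al., 2022). For a Frobenius-regularised variant with a small enough penalty, Wang et al. (2024) proved that every critical point is a local maximiser or a strict saddle. Wang et al. (2026) added almost sure convergence to a local maximiser at a locally linear rate.

Anonymous (2027) studied the original problem with unit-norm features. Theorem 3 of that paper identifies all global maximisers for balanced classes. Theorem 4 treats more classes than dimensions and shows that every nonglobal critical point is a strict saddle, provided each class is *restricted* to rank one. Theorem 5 gives a non-strict saddle in an unbalanced three-sample problem at one tuned precision. The unrestricted balanced landscape is left open, although all 450 reported runs in that regime reached the global value.

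Frame theory also suggests a benign answer. The frame potential has no spurious local minimisers (Benedetto & Fickus, 2003) and no spurious second-order critical points (Mixon et al., 2021). The first statement extends to strictly convex potentials with prescribed norms (Massey et al., 2016). We find how far such guarantees extend to MCR²:

- **An exact arithmetic criterion.** For all balanced class sizes and all precisions, we decide whether a suboptimal second-order critical point exists. Such points need a class of even size. They can persist on a whole interval of precisions, and their value gap can grow without bound.
- **A sharp limit for local optima.** Every local maximiser is global when all class proportions are strictly below $1/d$. The strict inequality cannot be removed.
- **Saddles that attract.** On an explicit balanced family, gradient ascent converges to saddle points from an open set of starts, without any tuning of the precision.

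Degenerate saddles of general functions are known to be capable of attracting trajectories (see Cooper, 2020), and Achour et al. (2025) give conditions under which they do not. Our example shows that attraction occurs for MCR² itself. The almost sure guarantee for the regularised variant is therefore false for unit-norm features.

## 2 Landscape with balanced classes

### 2.1 Preliminaries

Fix $d\ge2$ and class sizes $m_1,\dots,m_K$. Put $m=\sum_km_k$ and $p_k=m_k/m$. For $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$, write $C_k=Z_kZ_k^\top$ and $S=\sum_kC_k$. With $\alpha=d/(m\epsilon^2)$, we maximise

$$F(Z)=\frac12\log\det(I+\alpha S)-\sum_k\frac{p_k}2\log\det\Big(I+\frac\alpha{p_k}C_k\Big).\tag{1}$$

Every column has unit norm unless stated otherwise. *Class-wise normalisation* requires only $\|Z_k\|_F^2=m_k$. Both choices come from Yu et al. (2020).

A *second-order critical point* has zero Riemannian gradient and a negative semidefinite Riemannian Hessian. It is a *non-strict saddle* if it is not a local maximiser. All other critical points are *strict saddles*.

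Set $\tau=m/d$ and $\beta=d/\epsilon^2$. The classes are *balanced* if

$$\max_km_k\le\tau,\tag{2}$$

and *strictly balanced* if the inequality is strict. We use two known facts.

**Fact 1** (Schur–Horn). *Let $q$ be a positive integer. Positive numbers that are at most $\tau$ and sum to $q\tau$ are the squared norms of vectors $y_j\in\mathbb R^q$ with $\sum_jy_jy_j^\top=\tau I_q$.*

**Fact 2** (Anonymous, 2027, Theorem 3). *Under (2), $Z$ is a global maximiser if and only if $S=\tau I$ and every class has rank one.*

Indeed, the first term of (1) is largest exactly at $S=\tau I$. Each class determinant is at least $1+\beta$, with equality exactly at rank one. Fact 1 attains all these bounds together. Only traces enter this argument, so Fact 2 also holds under class-wise normalisation.

### 2.2 Second-order critical points

Call a class a *cross* if there are orthonormal $a,b$ such that half of its samples equal $\pm a$ and half equal $\pm b$. Define

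$$\Theta=8\Big(\frac{1+\epsilon^2}{d+2\epsilon^2}\Big)^2.\tag{3}$$

A *splitting* is a triple $(k,q_1,q_2)$, with $m_k$ even and $q_1,q_2$ positive integers, that satisfies one of two conditions:

- **(S1)** There are disjoint sets $I_1,I_2$ of classes other than $k$ with
$$\frac{m_k}2+\sum_{\ell\in I_i}m_\ell=q_i\tau\qquad(i=1,2).\tag{4}$$
- **(S2)** $q_1=q_2=1$, and $m_k=m_\ell=\tau$ for some $\ell\ne k$.

**Theorem 1** (Exact criterion). *Suppose the classes are balanced, and let $\epsilon>0$.*

*(a) At every second-order critical point, $S=\tau I$ and each class has rank one or is a cross.*

*(b) A nonglobal second-order critical point exists if and only if some splitting satisfies*

$$p_k\Big(\frac1{q_1}+\frac1{q_2}\Big)\ge\Theta.\tag{5}$$

*In particular, none exists if all class sizes are odd.*

*(c) Under class-wise normalisation, every second-order critical point is a global maximiser.*

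A cross would lower its class rate by closing the angle between its arms. A splitting lets the other classes lie in mutually orthogonal subspaces, two of which the cross straddles. Closing the cross moves energy between those two subspaces at first order. The other classes can return it only at second order. Inequality (5) says that the resulting loss in total rate is at least the gain in class rate.

**Proof roadmap.** We first replace the samples by orthogonal vectors within each class. A frame perturbation then forces $S=\tau I$. Next, a class of rank $r$ has at least $r(r-1)/2$ independent deformations, and the other classes can compensate for all but $r-1$ of them. This leaves only $r\le2$, and the equality case is a cross. Finally, traces give the splitting. Appendix A contains these steps and the converse construction.

### 2.3 Equal classes and parity

**Corollary 1** (Equal classes). *Take $K>d$ classes of size $n$, and put $g=\gcd(K,d)$. A nonglobal second-order critical point exists if and only if $n$ is even, $d/g$ is even, and*

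$$g\,(d+2\epsilon^2)^2\ge2Kd\,(1+\epsilon^2)^2.\tag{6}$$

*In that case one such point lies below the global value by*

$$\frac g{2K}\log\frac{(1+\beta/2)^2}{1+\beta}.\tag{7}$$

The global value does not depend on $n$. Yet adding one sample to every class can create or remove all suboptimal second-order critical points, however large $n$ is. The proof is in Appendix B.

## 3 Local optima up to the balance limit

**Theorem 2** (No suboptimal local maxima under strict balance). *If the classes are strictly balanced, then for every $\epsilon>0$ every local maximiser of (1) is global.*

The nonglobal points in Corollary 1 are therefore non-strict saddles. Appendix C improves them by closing a cross while keeping $S=\tau I$ exactly.

For the case of equality in (2), assume

$$12(d-1)(1+\epsilon^2)^2<(d+2\epsilon^2)^2.\tag{8}$$

This forces $d\ge11$. It holds whenever $d\ge24$ and $\epsilon^2\le1/2$. Let $Z_\theta$ have the $3d$ columns

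$$a,\ b;\quad e_1,\ e_1;\quad e_2,\ e_2;\quad e_j,\ e_j,\ e_j\ \ (3\le j\le d),\tag{9}$$

where $a=\cos\theta\,e_1+\sin\theta\,e_2$ and $b=\sin\theta\,e_1-\cos\theta\,e_2$. Then $S=3I$ and $\tau=3$. We assign the columns to classes in the displayed order.

**Proposition 1** (Strict balance is needed). *Under (8), with class sizes $(2,2,2,3,\dots,3)$ and $m=3d$, the point $Z_{\pi/4}$ is a nonglobal local maximiser.*

## 4 An obstacle for optimisation

Gradient ascent with step $h$ is the iteration

$$z_i^+=\frac{z_i+h\operatorname{grad}_{z_i}F}{\|z_i+h\operatorname{grad}_{z_i}F\|}.\tag{10}$$

Now give the two copies of $e_1$ in (9) different labels. This opens an ascent path of fourth order, but the iteration need not find it.

**Theorem 3** (Attracting saddles). *Assume (8), and take the balanced class sizes $(2,1,1,2,3,\dots,3)$ with $m=3d$. There are $h_0>0$ and a nonempty open set of feasible starts from which (10), with any fixed $0<h\le h_0$, converges to a non-strict saddle. Hence independent uniform initial features lead to a saddle with positive probability.*

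Appendix D proves Proposition 1 and Theorem 3. It reduces $F$ near $Z_\theta$ to an explicit quartic form on the kernel of the Hessian. The angle $\theta$ changes this form without changing $F(Z_\theta)$. For an interval of angles, the form is positive somewhere but has a negative local maximum on the unit sphere. Iterates near that direction are drawn into the saddle. The tuning is done by the angle, so the precision needs none.

## 5 Worked examples

The following are direct evaluations of the criteria above.

**Many classes.** For $K=1000$ and $d=512$, we have $g=8$, and (6) holds for all $\epsilon^2\le0.43$. In that range, non-strict saddles exist exactly when the common class size is even.

**An unbounded gap.** Let $d$ and $n$ be even, with $K=3d/2$. At $\epsilon^2=1/2$, condition (6) holds for $d\ge12$. The gap (7) is $\frac16\log d-O(1)$.

**The reported experiments.** Anonymous (2027) tested five balanced configurations. Two have only odd class sizes. Eight pairs in $d=4$ admit no splitting, and neither do the sizes $(4,3,3,2,2)$ in $d=3$. Three pairs in $d=2$ violate (5). Thus every second-order critical point is global in all five, which agrees with the 450 successful runs.

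## 6 Conclusion

For balanced unit-norm MCR², second-order conditions certify global optimality exactly when no splitting satisfies (5). Local optimality certifies it under strict balance. At the balance limit, suboptimal local maxima occur, and gradient ascent can converge to saddles with positive probability. We have not estimated that probability. We also do not know whether saddles can attract an open set under strict balance.

## A Proof of Theorem 1

The *components* of a list of nonzero vectors are the connected components of the graph joining nonorthogonal pairs. The next lemma is standard; compare Dykema & Strawn (2006) and Chen & Li (2024).

**Lemma 1.** *Let $G$ be the Gram matrix of a list with one component.*

*(i) The map $\Omega\mapsto\operatorname{diag}(G\Omega)$ sends the skew-symmetric matrices onto the vectors with zero sum.*

*(ii) If a symmetric $G'$ is close to $G$ and has the same trace, some orthogonal $V$ satisfies $\operatorname{diag}(V^\top G'V)=\operatorname{diag}G$. Moreover $V\to I$ as $G'\to G$.*

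*Proof.* The matrix $\Omega=e_ie_j^\top-e_je_i^\top$ gives $G_{ij}(e_j-e_i)$. By connectedness these vectors span the zero-sum space. For (ii), apply the implicit function theorem with $V=e^\Omega$. □

### A.1 Step 1: from samples to atoms

Let $Z$ be a second-order critical point, and put

$$M_k=\alpha(I+\alpha S)^{-1}-\alpha(I+\alpha C_k/p_k)^{-1}.$$

Criticality means $M_kz_i=\mu_iz_i$ for each sample of class $k$. The Lagrangian $\Lambda=2F-\sum_i\mu_i\|z_i\|^2$ has zero Euclidean gradient at $Z$. Its Hessian form $\Lambda''$ is nonpositive whenever $z_i^\top\dot z_i=0$ for all $i$.

Call the components of each class its *clusters*. Since $M_k$ is symmetric, $\mu_i$ is constant on each cluster $J$. Hence $\Lambda$ is invariant under $Z_J\mapsto Z_JV$ for orthogonal $V$. Every direction $Z_J\Omega$ with $\Omega$ skew-symmetric therefore lies in the kernel of its Hessian. Adding such directions and using Lemma 1(i) gives

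$$\Lambda''[\dot Z]\le0\quad\text{whenever }\langle Z_J,\dot Z_J\rangle=0\text{ for every cluster }J.$$

We call these directions *admissible*. Under class-wise normalisation, we declare each whole class to be a single cluster. The same statements then hold directly.

Use the invariance to make the columns of each cluster orthogonal, and discard zero columns. Call the remaining vectors $y_j$ *atoms*, with *weights* $w_j=\|y_j\|^2$. Let $Y_k$ collect the atoms of class $k$, and put $Y=[Y_1,\dots,Y_K]$.

Atoms of one class are mutually orthogonal, so $C_ky_j=w_jy_j$. They are also eigenvectors of $M_k$. Thus $Sy_j=\lambda_jy_j$ for some $\lambda_j$, and the multiplier of $y_j$ is

$$\mu_j=\frac\alpha{1+\alpha\lambda_j}-\frac\alpha{1+\alpha w_j/p_k}.\tag{11}$$

### A.2 Step 2: the total second moment is isotropic

This step uses the perturbation of Benedetto & Fickus (2003). Suppose $S\ne\tau I$, so that its largest eigenvalue $\lambda$ exceeds $\tau$. The atoms in that eigenspace form a tight frame for it with bound $\lambda$. If they were independent, each would have weight $\lambda$, contradicting (2). Hence $Yv=0$ for some unit vector $v$ supported on these atoms.

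Take a unit eigenvector $u$ of $S$ with eigenvalue $\lambda'<\lambda$. The direction $uv^\top$ is admissible. Along $Y+tuv^\top$, the total second moment is $S+t^2uu^\top$ and the weights are $w_j+t^2v_j^2$. Hadamard's inequality bounds each class determinant by $\prod_j(1+\alpha(w_j+t^2v_j^2)/p_k)$, with equality at $t=0$. Using (11),

$$\Lambda(Y+tuv^\top)-\Lambda(Y)\ge t^2\Big(\frac\alpha{1+\alpha\lambda'}-\frac\alpha{1+\alpha\lambda}\Big)+O(t^4).$$

This is positive curvature, a contradiction. So $S=\tau I$.

Put $\omega=\alpha/(1+\alpha\tau)$ and $G_k=Y_k^\top Y_k$. Let $D_k$ be the fixed diagonal matrix with entries $\alpha/(1+\alpha w_j/p_k)$. By (11),

$$\Lambda=\big[\log\det(I+\alpha S)-\omega\operatorname{tr}S\big]+\sum_k\big[\operatorname{tr}(D_kG_k)-p_k\log\det(I+\alpha G_k/p_k)\big].$$

Each bracket is stationary in its matrix argument. Consequently

$$\Lambda''=-\omega^2\|\dot S\|_F^2+\sum_k\frac1{p_k}\|D_k^{1/2}\dot G_kD_k^{1/2}\|_F^2.\tag{12}$$

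For a cross, write the atoms as $\sqrt w\,a$ and $\sqrt w\,b$ with $w=m_k/2$, and put $c=a^\top b$. Here $D_k=\alpha(1+\beta/2)^{-1}I$. Under a norm-preserving motion, its term in (12) is

$$\omega^2\,\Theta\,w^2\dot c^{\,2}/p_k.\tag{13}$$

### A.3 Step 3: a class of higher rank is a cross

Suppose class $k$ has rank $r\ge2$. Its weights are all below $\tau$. The atoms outside it have frame operator $\tau I-C_k\succ0$, so they span $\mathbb R^d$.

Let $B_1,B_2,\dots$ be the components of these outside atoms. Let $\Pi_i$ project onto the span of $B_i$, which has dimension $q_i$. These projectors are mutually orthogonal, sum to $I$, and commute with $C_k$.

Consider the variations $\dot S$ produced by norm-preserving motions of the outside atoms. A symmetric matrix is orthogonal to all of them exactly when every outside atom is one of its eigenvectors. By connectedness, this means that it lies in $\operatorname{span}\{\Pi_i\}$. The outside atoms can therefore cancel the part of any $\dot C_k$ orthogonal to this span. The other class terms in (12) are nonnegative, so every admissible motion of class $k$ obeys

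$$\frac1{p_k}\|D_k^{1/2}\dot G_kD_k^{1/2}\|_F^2\le\omega^2\sum_i\frac{(\operatorname{tr}\Pi_i\dot C_k)^2}{q_i}.\tag{14}$$

Let the class have $\nu\le r$ clusters. Take any symmetric $E$ with zero trace on each cluster. The motion $\dot Y_k=\frac12Y_kG_k^{-1}E$ is admissible and has $\dot G_k=E$. By (14), the linear map $E\mapsto(\operatorname{tr}\Pi_i\dot C_k)_i$ is injective.

The values of this map have zero sum. They are supported on the $s$ indices with $\Pi_iY_k\ne0$. The range of $C_k$ is the direct sum of its projections under the $\Pi_i$, so $s\le r$. Comparing dimensions,

$$\frac{r(r+1)}2-\nu\le s-1,\qquad\nu,s\le r.$$

For $r\ge2$, the only solution is $r=\nu=s=2$. Class-wise normalisation has $\nu=1$, so all its classes have rank one. Fact 2 proves (c).

For unit-norm samples, the two clusters each have rank one. Their samples are $\pm a$ and $\pm b$ with $a\perp b$, and their weights are the cluster sizes. Exactly two components, say $B_1$ and $B_2$, have spans meeting the plane of $a,b$. They meet it along orthonormal eigenvectors $u_1,u_2$ of $C_k$. Put

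$$w=m_k/2,\qquad\sigma=2(a^\top u_1)(b^\top u_1)\in[-1,1].$$

The motion $\dot a=b/2$, $\dot b=a/2$ has $\dot G_k\ne0$ and $\operatorname{tr}\Pi_1\dot C_k=-\operatorname{tr}\Pi_2\dot C_k=w\sigma$. So (14) forces $\sigma\ne0$. The eigenvector $u_1$ is then parallel to neither arm, which forces the two weights to be equal. The class is a cross, proving (a).

### A.4 Step 4: the splitting

By Fact 2, a nonglobal second-order critical point contains a cross. Apply (13) and (14) to the last motion, and take the trace of $\Pi_i(\tau I-C_k)$. This gives

$$\frac\Theta{p_k}\le\sigma^2\Big(\frac1{q_1}+\frac1{q_2}\Big),\qquad\sum_{j\in B_i}w_j=q_i\tau-\frac{m_k}2\quad(i=1,2).\tag{15}$$

If $B_1$ and $B_2$ are unions of whole classes, we obtain (S1) and (5).

Otherwise another cross $\ell$ has, say, one atom $y\in B_1$ and the other $y'\notin B_1$. Apply Step 3 to class $\ell$. An atom of a third class projects onto the plane of $\ell$ along a line parallel to neither arm. It is therefore orthogonal to both $y,y'$ or to neither. The second case would put $y'$ in $B_1$. Hence $B_1=\{y\}$ and $q_1=1$.

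Now (15) gives $m_k+m_\ell=2\tau$, and (2) gives $m_k=m_\ell=\tau$. So $(k,1,1)$ satisfies (S2) and (5).

### A.5 The converse construction

Consider any $Z$ with $S=\tau I$ whose classes have rank one or are crosses. Each sample is an eigenvector of $M_k$ for its largest eigenvalue $\mu_i$. In particular, $Z$ is critical.

Choose signs so that the samples in each cluster agree. Write each tangent velocity as its cluster mean plus a deviation $\zeta_i$. The deviations do not affect $\dot C_k$. Along geodesics they add $2\sum_i(\zeta_i\zeta_i^\top-\|\zeta_i\|^2z_iz_i^\top)$ to $\ddot C_k$. Their contribution to the Hessian of $2F$ is thus $2\sum_i\zeta_i^\top(M_k-\mu_iI)\zeta_i\le0$. By (12) and (13),

$$\frac2{\omega^2}\operatorname{Hess}F[\dot Z]\le-\|\dot S\|_F^2+\sum_{\text{crosses }k}\frac\Theta{p_k}\Big(\frac{m_k}2\Big)^2\dot c_k^{\,2},\tag{16}$$

where $\dot c_k=\dot a^\top b+a^\top\dot b$ uses the mean velocities of the two arms.

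Suppose (S1) holds, and put $w=m_k/2$. Take orthogonal subspaces of dimensions $q_1$, $q_2$ and $d-q_1-q_2$. Fact 1 gives a tight frame with bound $\tau$ in each nonzero one. For $i=1,2$ the weights are $w$ and $(m_\ell)_{\ell\in I_i}$. In the third subspace they are the remaining class sizes.

Place each class $\ell\ne k$ along its frame vector. Let $u_1,u_2$ be the directions of the two extra vectors of weight $w$, and make class $k$ the cross with arms $(u_1\pm u_2)/\sqrt2$. Then $S=\tau I$ and $\sigma=1$.

Let $\Pi_1,\Pi_2$ project onto the first two subspaces. Samples outside class $k$ are eigenvectors of both, so they contribute nothing to $\operatorname{tr}\Pi_i\dot S$. The cross contributes $\pm w\sigma\dot c_k$. Therefore

$$\|\dot S\|_F^2\ge w^2\sigma^2\dot c_k^{\,2}\Big(\frac1{q_1}+\frac1{q_2}\Big),\tag{17}$$

and (5) makes (16) nonpositive.

Suppose instead that (S2) holds. Give classes $k$ and $\ell$ the arms $e_1,e_2$ and $(e_1\pm e_2)/\sqrt2$, respectively. Place the other classes in the orthogonal complement by Fact 1. The matrices $J=ab^\top+ba^\top$ of the two crosses are orthogonal to each other and have squared norm 2. Every sample outside a cross is an eigenvector of its $J$, so $\operatorname{tr}J\dot S=2w\dot c$. Hence $\|\dot S\|_F^2\ge2w^2(\dot c_k^{\,2}+\dot c_\ell^{\,2})$, and again (5) makes (16) nonpositive.

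Both configurations are nonglobal by Fact 2. This proves (b). □

## B Proof of Corollary 1

Here $n<\tau$, so (S2) is impossible. Write $d=gd_0$ and $K=gK_0$. Equation (4) says that $2q_iK_0/d_0=2|I_i|+1$. Since $d_0$ and $K_0$ are coprime, $2q_i$ must be an odd multiple of $d_0$. In particular $d_0$ is even.

Conversely, if $d_0$ is even, then $K_0$ is odd. We may take $q_1=q_2=d_0/2$ and $|I_1|=|I_2|=(K_0-1)/2$. These are the smallest possible $q_i$, and for them (5) becomes (6).

This splitting uses $K_0$ classes and $d_0$ dimensions. Take $g$ orthogonal copies of its construction. The bounds (17) add, because their $2g$ projectors are mutually orthogonal. The result is a second-order critical point with $g$ crosses. Each cross has class determinant $(1+\beta/2)^2$ in place of $1+\beta$, which gives (7). □

## C Proof of Theorem 2

Suppose $Z$ is a nonglobal local maximiser. By Theorem 1 it contains a cross $k$. We keep the notation of Step 3.

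Any nearby list of atoms with the same weights and with $S=\tau I$ defines a nearby feasible point, by placing each cluster along its new atom. The total rate and the rank-one class rates are unchanged. A cross whose arms now have inner product $c$ has determinant $(1+\beta/2)^2-(\beta c/2)^2$. So $F$ does not decrease, and it increases if some $c\ne0$.

Let $X$ collect the atoms outside class $k$, and put $J=ab^\top+ba^\top$. For small $c=\sin2\psi$, define

$$a_c=\cos\psi\,a+\sin\psi\,b,\qquad b_c=\sin\psi\,a+\cos\psi\,b,\qquad X_c=\Big(I-\frac{wc}{\tau-w}J\Big)^{1/2}X.$$

Then $a_c^\top b_c=c$ and $w(a_ca_c^\top+b_cb_c^\top)+X_cX_c^\top=\tau I$. It remains to restore the outside weights by multiplying $X_c$ on the right by an orthogonal matrix near $I$. By Lemma 1(ii), it is enough to restore the trace of the Gram matrix on each $B_i$.

The Gram matrix $G(c)=X_c^\top X_c$ is affine in $c$. Its traces on $B_1$ and $B_2$ change by $-w\sigma c$ and $w\sigma c$. Its traces on the other components are constant.

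**Case 1: $B_1$ or $B_2$ has at least two atoms.** That block of $G(0)$ is not scalar. So there are unit vectors $v_i$ supported on $B_i$ with

$$\delta=v_2^\top G(0)v_2-v_1^\top G(0)v_1\ne0.$$

Let $Q_t$ rotate their plane by the angle $t$. The trace of $Q_t^\top G(c)Q_t$ on $B_1$ differs from its original value by

$$\delta\sin^2t-(w\sigma+O(t))\,c,$$

where the $O(t)$ term does not depend on $c$. For small $t\ne0$, this vanishes at some nonzero $c=O(t^2)$. The total trace is fixed, so the trace on $B_2$ is restored too. This gives arbitrarily close points with larger $F$, a contradiction.

**Case 2: $B_1$ and $B_2$ are single atoms.** Then $q_1=q_2=1$, and both atoms have weight $\tau-w$. If $d=2$, then $\Theta=2$ and (15) gives $p_k\ge1$, which is impossible. So there is a third component $B_3$.

This component is a tight frame with bound $\tau$. Strict balance puts its weights below $\tau$, so its atoms are dependent. The eigenvalues of its Gram matrix are therefore $0$ and $\tau$, and both occur. Choose a unit vector $v_3$ supported on $B_3$ with $v_3^\top G(0)v_3=\tau-w$. It is not an eigenvector.

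Keep $c=0$, and rotate by a small angle $t$ in the plane of $v_3$ and the coordinate vector of $B_1$. All component traces are preserved, so Lemma 1(ii) restores the weights. Some $v\perp v_3$ supported on $B_3$ has $\sin t\;v_3^\top G(0)v\ne0$. Hence $B_1\cup B_3$ is now a single component.

The new point is close to $Z$ and its value is no smaller. It therefore has the same value and is also a local maximiser. Case 1 applies to it, a contradiction. □

## D Proofs of Proposition 1 and Theorem 3

### D.1 Step 1: a normal form

Take the class sizes of Theorem 3. The first class is the cross $\{a,b\}$. We call the other class of size two the *pair*, and the classes of size three the *triples*. Put

$$\sigma=\sin2\theta,\qquad\gamma=\frac\Theta{2p_1}=\frac{6d(1+\epsilon^2)^2}{(d+2\epsilon^2)^2}.$$

Condition (8) says that $\gamma<d/(2d-2)$. We consider angles $\theta\in(0,\pi/2)$ with $\sigma^2>\gamma$. The points $OZ_\theta$, with $O$ orthogonal, form a manifold $\mathcal Z$ on which $F$ has a constant value $F_0$.

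Set $f=4\omega^{-2}(F-F_0)$, and let $c$ be the inner product of the two samples of class 1. Near $\mathcal Z$,

$$f=-\|S-3I\|_F^2+2\gamma c^2-V+O(\|S-3I\|_F^3+c^4).\tag{18}$$

Here $V\ge0$ is the scaled excess class rate of the pair and the triples. Expanding their determinants shows that $V$ is comparable to the sum of squared distances within these classes. Let $V_2$ be its quadratic part.

The calculation behind (17) gives $\|\dot S\|_F^2\ge2\sigma^2\dot c^2$. Since $\sigma^2>\gamma$, the Hessian is negative semidefinite. Its kernel consists of the velocities with $\dot S=0$ that are constant on the pair and on each triple. These velocities also have $\dot c=0$.

To describe the kernel, replace the two samples of class 1 by

$$\phi_1=\cos\theta\,a+\sin\theta\,b,\qquad\phi_2=\sin\theta\,a-\cos\theta\,b,$$

with $\theta$ held at its base value. This preserves $C_1$. At $Z_\theta$ we have $\phi_i=e_i$. Nearby, $\|\phi_1\|^2=1+\sigma c$ and $\|\phi_2\|^2=1-\sigma c$.

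In a kernel direction, the equations $\dot S_{jl}=0$ for $j,l\ge3$ show that the triples move by an infinitesimal rotation. Subtract a rotation that fixes the triples and removes the $e_1$ velocity of the pair. Since $\dot c=0$, subtracting a multiple of $\partial_\theta Z_\theta$ removes the in-plane velocity of the cross. These subtractions are unique. The remaining equations $\dot S=0$ give the following velocities, where $x_0\in\mathbb R$ and $x_1,x_2,x_3\in\mathbb R^{d-2}$ are free.

| Vector | Position | Velocity |
|---|---|---|
| first singleton | $e_1$ | $(0,\ x_0,\ x_1)$ |
| second singleton | $e_1$ | $(0,\ -x_0,\ x_2)$ |
| $\phi_1$ | $e_1$ | $(0,\ 0,\ -x_1-x_2)$ |
| each sample of the pair | $e_2$ | $(0,\ 0,\ x_3)$ |
| $\phi_2$ | $e_2$ | $(0,\ 0,\ -2x_3)$ |

Thus $x=(x_0,x_1,x_2,x_3)$ parametrises the kernel modulo the tangent space of $\mathcal Z$. Let $u$ range over the orthogonal complement of the kernel in the tangent space. Normalising the columns of $O(Z_\theta+x+u)$ gives a chart $(\xi,x,u)$, where $\xi=(O,\theta)$.

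At the point $(\xi,tx,t^2u)$ with $O=I$,

$$S-3I=t^2\Delta+O(t^3),\qquad c=t^2\bar c+O(t^3),\qquad V=t^4V_2(u)+O(t^5).$$

Both $\Delta$ and $\bar c$ are sums of a linear function of $u$ and a quadratic function of $x$. By (18), $f=t^4f_4+O(t^5)$ with

$$f_4=-\|\Delta\|_F^2+2\gamma\bar c^2-V_2(u).$$

This is strictly concave in $u$, and its maximiser $u_\theta(x)$ is quadratic in $x$. With $v=u-u_\theta(x)$, we obtain

$$f=P_\xi(x)-Q_\xi(v)+R,\qquad R(\xi,tx,t^2v)=O(t^5).\tag{19}$$

Here $Q_\xi$ is a positive definite quadratic form. The quartic form $P_\xi=\max_uf_4$ depends only on $\theta$, and we also write it as $P_\theta$.

### D.2 Step 2: the quartic form

Put

$$\eta_0=2x_0^2,\qquad\eta_1=\|x_1\|^2+\|x_2\|^2+\|x_1+x_2\|^2,\qquad\eta_2=6\|x_3\|^2.$$

Every vector in the table starts on a coordinate axis. Its squared coordinate on that axis is its squared norm minus its other squared coordinates. Indexing $\mathbb R^{d-2}$ by $j=3,\dots,d$, we get

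$$\begin{gathered}\Delta_{11}=\sigma\bar c-\eta_0-\eta_1,\qquad\Delta_{22}=-\sigma\bar c+\eta_0-\eta_2,\\ \Delta_{jj}=x_{1j}^2+x_{2j}^2+(x_{1j}+x_{2j})^2+6x_{3j}^2.\end{gathered}$$

Adding a kernel vector to $u$ does not change $f_4$, so we may maximise over all tangent $u$. Moving one arm of the cross makes $\bar c$ arbitrary. Moving the pair and the triples rigidly then cancels every off-diagonal entry of $\Delta$, with $V_2(u)=0$. Define

$$U=\eta_0+\frac{\eta_1-\eta_2}2,\qquad W=\frac{\eta_1+\eta_2}2,\qquad H=\sum_{j\ge3}\Big(\Delta_{jj}-\frac{2W}{d-2}\Big)^2.$$

Then $\Delta_{11}^2+\Delta_{22}^2=2(\sigma\bar c-U)^2+2W^2$ and $\sum_{j\ge3}\Delta_{jj}^2=4W^2/(d-2)+H$. Maximising over $\bar c$ gives

$$P_\theta=2\kappa U^2-2\kappa_*W^2-H,\qquad\kappa=\frac\gamma{\sigma^2-\gamma},\qquad\kappa_*=\frac d{d-2}.\tag{20}$$

By (8), $\kappa<\kappa_*$ at $\theta=\pi/4$. Hence $\kappa=\kappa_*$ at some $\theta_*<\pi/4$.

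If only $x_0$ is nonzero, then $P_\theta=2\kappa\eta_0^2>0$. So every point of $\mathcal Z$ is a non-strict saddle.

*Proof of Proposition 1.* Merging the singletons adds their class to $V$ and changes nothing else in (18). The kernel now requires $x_0=0$ and $x_1=x_2$, and (20) still holds on it. Since $\eta_0=0$, we have $|U|\le W$. At $\theta=\pi/4$ this gives $P_\theta\le-2(\kappa_*-\kappa)W^2<0$ for $x\ne0$. By continuity and (19), $f\le0$ near $Z_{\pi/4}$. This point is nonglobal by Fact 2. □

### D.3 Step 3: a trapping region

The next lemma compares the loss with a power of a distance, as in Kurdyka et al. (2000). Its last step is the usual Łojasiewicz length estimate.

**Lemma 2.** *Let a smooth function $f$ on a product of spheres have the form (19) in a chart centred at a point $o$ of $\mathcal Z=\{x=0,v=0\}$. Let $|x|$ be the length of the component of the tangent vector $(0,x,0)$ normal to $\mathcal Z$ at $o$. Let $\varphi$ be the restriction of $-P_o$ to the sphere $|x|=1$. Suppose a closed cone $\Gamma$ satisfies*

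$$0<\min_\Gamma\varphi<\min_{\partial\Gamma}\varphi.\tag{21}$$

*Then there are $h_0>0$ and a nonempty open set of starts from which gradient ascent on $f$, with any fixed step $0<h\le h_0$, converges to a point of $\mathcal Z$.*

*Proof.* Put $L=-f$, and let $\rho$ be the Frobenius distance to $\mathcal Z$. All estimates hold in a small neighbourhood of $o$, with constants independent of $h\le1$. With $r=|x|+\|v\|^{1/2}$, Taylor's theorem gives

$$R=O(r^5),\qquad\partial_xR=O(r^4),\qquad\partial_vR=O(r^3),\qquad\partial_\xi f=O(r^4).$$

The critical values of $\varphi$ form a compact null set. Choose $\ell_1<\ell_2$ strictly between the two minima in (21), with no critical value in $[\ell_1,\ell_2]$. Within the neighbourhood, define

$$\mathcal T=\{x\in\Gamma,\ \rho>0,\ L\le\ell_2\rho^4\}.$$

**Estimates on $\mathcal T$.** For $x\in\Gamma$, we have $L\asymp|x|^4+\|v\|^2$. Also $\rho=O(|x|+\|v\|)$. On $\mathcal T$ this forces $\|v\|=O(|x|^2)$. Hence $\rho=(1+o(1))|x|$ and

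$$L/\rho^4=\varphi(x/|x|)+Q_\xi(v)/|x|^4+o(1).\tag{22}$$

In particular, $x/|x|$ stays a fixed distance from $\partial\Gamma$.

Write $N=\|\operatorname{grad}f\|$, so that $N=O(\rho^2)$. For a lower bound, evaluate $df$ on $(\dot\xi,\dot x,0)$. Take $\dot x$ to be the unit gradient direction of $P_o$, and choose $\dot\xi$ to make this vector normal to $\mathcal Z$ at $o$. Its length is $1+o(1)$, so

$$N\ge\rho^3\big(\sqrt{16\varphi^2+|\nabla\varphi|^2}-o(1)\big).\tag{23}$$

Thus $N$ is at least a constant multiple of $\rho^3\asymp L^{3/4}$.

We claim that some fixed $\chi>0$ satisfies

$$N\ge(4+\chi)L/\rho\quad\text{at points of }\mathcal T\text{ with }L\ge\ell_1\rho^4.\tag{24}$$

If $\|v\|\le|x|^{5/2}$, then (22) gives $\varphi=L/\rho^4+o(1)$. So $|\nabla\varphi|$ is bounded below, and (23) proves (24). Otherwise $\|\partial_vf\|$ is at least a constant multiple of $\rho^{5/2}$, whereas $L/\rho=O(\rho^3)$.

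**One step.** Put $s=hN$. A step moves the point by at most $s$, and smoothness gives a constant $C$ with

$$L^+\le L-(1-Ch)\,sN,\qquad\rho^+\ge\rho-s.$$

Choose $h_0\le1$ with $(1-Ch_0)(4+\chi)\ge4$. Since $s=O(\rho^2)$, we have $x^+\in\Gamma$ and $\rho^+=(1+o(1))\rho$.

If $L\le\ell_1\rho^4$, then $L^+\le\ell_2(\rho^+)^4$ follows at once. Otherwise (24) gives

$$L^+\le L(1-4s/\rho)\le L(1-s/\rho)^4\le\ell_2(\rho^+)^4.$$

The iterates therefore stay in $\mathcal T$ as long as they stay in the neighbourhood.

**Convergence.** By concavity and (23), $L^{1/4}-(L^+)^{1/4}\ge\frac14L^{-3/4}(L-L^+)$ is at least a constant multiple of $s$. So the total path length is $O(L^{1/4})$, with $L$ taken at the start. A trajectory starting in $\mathcal T$ close enough to $o$ never leaves the neighbourhood, and it converges. Since $N\to0$, (23) gives $\rho\to0$.

Finally, let $\bar x$ minimise $\varphi$ on $\Gamma$. By (21) and (22), the point with $\xi$ at $o$, $x=t\bar x$ and $v=0$ is interior to $\mathcal T$ for all small $t>0$. This supplies the open set. □

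### D.4 Step 4: choosing the angle

*Proof of Theorem 3.* At $\theta_*$, formula (20) factors as

$$P_{\theta_*}=-2\kappa_*(\eta_2-\eta_0)(\eta_0+\eta_1)-H.$$

Let $x_*$ have $x_0=0$, $x_1=x_2=0$ and $x_3=(1,\dots,1)$. Choose a closed circular cone $\Gamma$ around $x_*$, so narrow that $\eta_2>\eta_0$ and all $x_{3j}>0$ on $\Gamma\setminus\{0\}$.

Then $P_{\theta_*}\le0$ on $\Gamma$. Equality requires $\eta_0=\eta_1=H=0$, which holds only on the ray through $x_*$. So at $\theta_*$, the first minimum in (21) is zero and the second is positive.

Now take $\theta$ slightly larger than $\theta_*$, so that $\kappa<\kappa_*$. Since $U(x_*)\ne0$,

$$P_\theta=P_{\theta_*}-2(\kappa_*-\kappa)U^2<0\quad\text{on }\Gamma\setminus\{0\}.$$

The form $P_\theta$ and the norm $|\cdot|$ depend continuously on $\theta$. Hence both inequalities in (21) hold at $o=Z_\theta$.

Lemma 2 gives an open set of starts converging to points of $\mathcal Z$. Passing from $f$ to $F$ only rescales the step size. By Step 2, every such limit is a non-strict saddle. □
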